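# Leaving One Out of the Mirror: False Discovery Control for Kernel Priors Learned without Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured multiple testing learns where signals lie from the same p-values that it then tests. Perets and Mannor fit this structure with a reproducing kernel and calibrate the resulting scores by mirror statistics. They state that leave-one-out fitting controls the False Discovery Rate (FDR) at any regularization. Here, we ask what leaving one out actually guarantees. In general it fails: for a suitable kernel, the FDR approaches or exceeds 0.96 at nominal level 0.1, with independent uniform p-values. Monotonicity repairs it. For every learner that is coordinatewise monotone and bounded away from 0 and 1, the false discovery proportion exceeds its target by $O(r^{-1/4}\log r)$, simultaneously over all thresholds at which the rule could make at least $r$ discoveries. The bound needs no stability, complexity, or consistency assumption, does not depend on the number of hypotheses, and has the optimal exponent. It covers regularized Laplacian kernels on every graph and kernel ridge regression with every kernel, at every regularization. For the likelihood estimator with an arbitrary bounded kernel, a regularization $N$ times weaker than that of the original analysis suffices.

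## 1 Introduction

When thousands of hypotheses are tested together, their positions in space or in a network indicate which are likely to be false. That information must usually be learned from the p-values themselves. A small null p-value can then make its own neighborhood look promising and be rewarded for it. The standard protection is to hide part of the data from the learner.

Perets and Mannor [1] hide nothing. They estimate the prior null probability $\alpha(\mathrm{loc})$ by penalized likelihood in a Reproducing Kernel Hilbert Space (RKHS). Their Rule 2 then compares the score of each $p_i$ with that of its reflection $1-p_i$. The justification is that strong regularization makes the fit insensitive to each observation. To remove this requirement, they propose scoring hypothesis $i$ with a fit that omits $p_i$. Both [1] and its sequel [2] state that this restores the symmetry behind the mirror argument.

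It restores only part of that symmetry. Each null's sign is independent of its own score, but it can still move every other score. This is the situation in Ebert's hat game [13]: no player sees their own hat, yet the players can arrange to be right together almost always.

In this paper, we ask whether a kernel estimator can play this game, and what property prevents it.

- **It can.** A kernel combined with the box constraint on $\alpha$ can implement a winning strategy (Theorem 5.2).
- **Monotone learners with bounded log-odds cannot**, however much they overfit (Theorem 4.1). The rate is optimal up to a logarithm, and boundedness is needed (Section 6).
- **Mild regularization also prevents it**, for every bounded kernel, even when one observation moves the fit by a constant (Theorem 4.2).

Section 2 reviews earlier work and Section 3 defines the procedure. Section 4 gives the guarantees, Section 5 treats kernel choice, and Section 6 proves sharpness. Section 7 discusses practice. Proofs are in the appendices.

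## 2 Preliminaries, Related Works, and Positioning

The **False Discovery Proportion (FDP)** is the fraction of rejections that are true nulls, taken to be zero if there are no rejections. The **FDR** is its expectation, and $q\in(0,1)$ is the target level. The **mirror filter** of Barber and Candès [3] estimates the number of false rejections by counting reflected p-values. It controls the FDR when the null signs are independent fair coins given *all* the scores.

### 2.1 Related Works and Positioning

**Masking and Censoring.** AdaPT [5] obtains exact control by hiding the signs of the hypotheses still under consideration. Cross-weighting [6] and the leave-one-out weights of [7] obtain it for weighted Benjamini–Hochberg procedures while censoring small p-values. Ignatiadis and Huber [6] also show that making each weight independent of its own p-value is insufficient. Their four-hypothesis example has FDR $q+q^2(1-q)/4$.

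**Restricted Learners.** SABHA [8] pays for adaptivity through the Rademacher complexity of its weight class. Zhang and Chen [9] prove asymptotic control for an unmasked mirror rule with a parametric fit. The analysis in [1] uses uniform stability. The sharper bounds in [2] additionally assume that the data-dependent threshold or ranking is stable.

**Tools.** Second-moment analysis of leave-one-out sums goes back to Rogers and Wagner [10]. We also use the square-root bound on the influence of monotone functions [11], Talagrand's random monotone formulas [12], a flow description like that of the parity polytope [14], and Topkis's comparison argument [15]. We prove the versions we need.

**Positioning.** To our knowledge, Theorem 4.1 is the first guarantee for an unmasked mirror rule that restricts neither the complexity nor the stability of the learner. Theorem 5.2 shows that some restriction is needed even within the kernel estimators of [1].

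## 3 Problem Setup

### 3.1 The Model and the Leave-One-Out Estimator

There are $N$ hypotheses, of which a set $\mathcal H_0$ of size $N_0\ge1$ are null. The null p-values are independent and uniform. The others are arbitrary fixed numbers in $(0,1)$. By conditioning, this covers the spatially varying mixture model of [1].

Scores use $f_0=1$ and a working density $f_1=\mathrm{Beta}(a,b)$ with $0<a<1\le b$, the family used in [2]. It need not be correct. Fix $\delta\in(0,1/2)$ and put

$$A=\log\frac{1-\delta}{\delta},\qquad B=e^{2A/(1-a)}.$$

Constants $C,c>0$ depend only on $(a,b,\delta)$ unless stated otherwise.

A **leave-one-out learner** is a family of measurable maps $\hat\alpha_i(p_{-i})\in[\delta,1-\delta]$. It is **coordinatewise monotone** if, for each pair $i\ne j$, the map $\hat\alpha_i$ is either everywhere nondecreasing or everywhere nonincreasing in $p_j$. It is **order-preserving** if it is nondecreasing for every pair.

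The **kernel learner** sets $\hat\alpha_i=\alpha(\mathrm{loc}_i)$, where $\alpha$ minimizes

$$-\sum_{j\ne i}\log\bigl(\alpha(\mathrm{loc}_j)+(1-\alpha(\mathrm{loc}_j))f_1(p_j^\eta)\bigr)+\lambda\|\alpha-\bar\alpha\|_{\mathcal H_K}^2 \tag{1}$$

subject to $\alpha(\mathrm{loc}_j)\in[\delta,1-\delta]$ for all $j$. Here $\bar\alpha\in[\delta,1-\delta]$ is fixed, and $p^\eta$ is $p$ clipped to $[\eta,1-\eta]$. We allow $\eta=0$. This is the objective of [1] with one term deleted and a hard box in place of the boundary penalty.

### 3.2 The Mirror Rule

Let $u_i=\min(p_i,1-p_i)$. Let $\sigma_i=+1$ if $p_i\le1/2$ and $\sigma_i=-1$ otherwise. Define

$$g_i=\operatorname{logit}\hat\alpha_i\in[-A,A],\qquad \beta_i=-\log f_1(u_i),\qquad M_i=g_i+\beta_i .$$

Thus $M_i$ is the logit of the rejection score of Rule 2 when $\sigma_i=+1$, and of its mirror score when $\sigma_i=-1$. Put

$$R(t)=\#\{i:\sigma_i=+1,\ M_i\le t\},\qquad \tilde R(t)=\#\{i:\sigma_i=-1,\ M_i\le t\}.$$

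For $r\ge1$, call $t$ **$r$-admissible** if

$$R(t)\ge r\quad\text{and}\quad 1+\tilde R(t)\le qR(t).$$

The rule rejects the hypotheses counted in $R(t)$ at the largest admissible score, if there is one. For $r=1$ this is leave-one-out Rule 2, with the usual convention that each hypothesis is counted on one side only. We study

$$\mathcal E_r=\sup_{t\ r\text{-admissible}}(\mathrm{FDP}(t)-q)_+,$$

with $\sup\emptyset=0$. The rule satisfies $\mathrm{FDR}\le q+\|\mathcal E_r\|_2$, where $\|\cdot\|_2$ is the root mean square.

## 4 Decision Rules and FDR Control

**Theorem 4.1 (Monotone Learners).** *For every coordinatewise monotone leave-one-out learner, every $N$, and every $r\ge1$,*

$$\|\mathcal E_r\|_2\le C\,r^{-1/4}\log(2r).$$

The proof is in Appendix A. Two nulls make correlated contributions to the mirror count only if each can change whether the other is selected. A bounded monotone function of $n$ signs has total influence $O(\sqrt n)$. Among the $n$ nulls near a threshold, there are therefore $O(n^{3/2})$ such pairs on average, out of $n^2$.

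**Theorem 4.2 (Arbitrary Kernels).** *For the kernel learner with any kernel satisfying $K(\mathrm{loc},\mathrm{loc})\le1$, and every $\lambda>0$, $N$, and $r\ge1$,*

$$\|\mathcal E_r\|_2\le C(1+\lambda^{-1/2})\,r^{-c}.$$

The proof is in Appendix B. The stability argument of [1] averages the likelihood over $N$, so its fixed regularization corresponds to $\lambda\propto N$ in (1). Theorem 4.2 allows constant $\lambda$.

Leaving one out is essential in this range. Take $K=I$, $\lambda=1/4$, $\eta=0$ and $\bar\alpha=1-\delta$. The full-data fit equals $\delta$ where $f_1(p_i)\ge2$ and $1-\delta$ where $f_1(p_i)\le1$. Under the global null, $\tilde R/R$ is then close to $1/B$ at low thresholds, so the full-data rule has FDR tending to one whenever $qB>1$.

The minimum number of discoveries can be dropped if the learner's input is clipped. This corresponds to the bounded-density assumption of [1].

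**Theorem 4.3 (No Minimum Number of Discoveries).** *Let $r=1$, and suppose the learner reads the data only through $p^\eta$ for a fixed $\eta\in(0,1/2)$. In the settings of Theorems 4.1 and 4.2, respectively,*

$$\mathrm{FDR}\le q+C_\eta N_0^{-1/9}\log(2N_0),\qquad \mathrm{FDR}\le q+C_\eta(1+\lambda^{-1/2})N_0^{-c}.$$

The proof is in Appendix C. The learner still sees every sign, and rejections are not restricted to $p_i\le\eta$.

## 5 Kernel Choice

**Proposition 5.1 (Monotone Kernel Estimators).**

1. *If the Gram matrix is invertible and $K^{-1}$ has nonpositive off-diagonal entries, the kernel learner is order-preserving for every $\lambda>0$.*
2. *For every kernel and every $\lambda>0$, leave-one-out kernel ridge regression on a monotone transform of the p-values, clipped to $[\delta,1-\delta]$, is coordinatewise monotone.*

The proof is in Appendix B. Part 1 includes $K=(\mathcal L+\tau I)^{-1}$ for every weighted graph Laplacian $\mathcal L$ and $\tau>0$. For these estimators the guarantee is uniform in the graph or kernel and in $\lambda$. For (1) with a general kernel, no such guarantee exists.

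**Theorem 5.2 (Failure of Leave-One-Out).** *Let $L\ge2$ be an integer with $2L^2\le qB$. Let $\bar\alpha=1-\delta$, and let $\eta\ge0$ be sufficiently small. Along a sequence $N\to\infty$ there are strictly positive definite kernels $K_N$ and $\lambda_N>0$ with the following property. When all p-values are independent and uniform, leave-one-out Rule 2 makes at least $c'N$ rejections with probability at least $1-1/L-o(1)$, where $c'>0$ does not depend on $N$. In particular,*

$$\liminf\mathrm{FDR}\ge1-1/L.$$

The proof is in Appendix D. For $q=0.1$, $\delta=0.01$, and the $\mathrm{Beta}(0.05,5)$ alternative used in the benchmarks of [1], one may take $L=28$. This gives a limiting FDR above $0.96$.

## 6 Sharpness

**Theorem 6.1 (Optimality of the Exponent).** *There is $c'>0$, depending on $(a,b,\delta,q)$, such that for every large $r$ some order-preserving learner and some non-null p-values give*

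$$\mathbb P(\mathrm{FDP}\ge q+c'r^{-1/4})\ge c'.$$

**Proposition 6.2 (Unbounded Log-Odds).** *Allow $\hat\alpha_i$ to take any value in $(0,1)$. Every order-preserving learner satisfies $\mathrm{FDR}\le q\log(eN/r)$ for $1\le r\le N$. There are order-preserving learners with $\mathrm{FDR}\to1$ under the global null, even for $r=N^{1/4}$.*

Both proofs are in Appendix E. Together with Theorem 5.2, they show that neither hypothesis of Theorem 4.1 can simply be deleted.

## 7 Practical Considerations

**Hyperparameter Selection.** Suppose the kernel, $\lambda$, and $\bar\alpha$ are chosen from $J$ fixed candidates by any use of the same data, such as likelihood cross-validation. The squared excess of the chosen rule is at most the sum of the $J$ squared excesses. Theorems 4.1 and 4.2 therefore hold with an extra factor $\sqrt J$, using the smallest candidate $\lambda$.

**Computation.** The ridge estimator requires one matrix inversion. For responses $\psi=(\psi(p_j))_j$, its leave-one-out predictions are

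$$\psi_i-\frac{[(K+\lambda I)^{-1}\psi]_i}{[(K+\lambda I)^{-1}]_{ii}}.$$

## 8 Conclusions and Limitations

Leaving one out removes a hypothesis's effect on its own score, but allows hypotheses to coordinate. Bounded monotone learners cannot coordinate enough to matter, and neither can mildly regularized kernel learners. General kernel learners can.

**Limitations.** **First**, the control is approximate. Our constants grow as $\delta\to0$ and are not intended for numerical calibration. **Second**, the exponent $1/4$ is optimal for the excess FDP; we do not determine the optimal rate for the excess FDR. **Third**, the kernel in Theorem 5.2 is designed to fail. We do not know whether Matérn or diffusion kernels can fail as $\lambda\to0$. **Fourth**, we assume independent nulls and a fixed Beta working density.

## Appendix A. Proof of FDR Control for Monotone Learners

For a null $i$, the sign $\sigma_i$ is fair and independent of $u_i$. Let $S$ be the distribution function of $\beta_i$. Then $S(\beta_i)=2u_i$, and $S=1$ beyond $x_*=-\log f_1(1/2)$. For $x<x_*$ and $u=S(x)/2$,

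$$(\log S)'(x)=\Bigl[1-a+\frac{(b-1)u}{1-u}\Bigr]^{-1}\in\Bigl[\frac1{b-a},\frac1{1-a}\Bigr]. \tag{2}$$

Let $V^\pm(t)$ count the nulls with sign $\pm1$ and $M_i\le t$. Put

$$X=V^+-V^-,\qquad Y=V^++V^-,\qquad Z_r=\sup_t\frac{|X(t)|}{\max(Y(t),r)}.$$

At an $r$-admissible threshold, $V^-\le qR$ and $\max(Y,r)\le2R$. Hence

$$\mathcal E_r\le2Z_r. \tag{3}$$

Let $\omega_{ij}(s)$ be the oscillation of $g_i$ as $p_j$ ranges over $[s,1-s]$ with the other coordinates fixed. It depends on neither $p_i$ nor $p_j$.

**Proposition A.1 (Influence Bound).** *Suppose that, for some $\gamma\ge0$, all $i\in\mathcal H_0$ and all $s\in(0,1/2)$,*

$$\sum_{j\in\mathcal H_0\setminus\{i\}}\mathbb E\,\omega_{ij}(s)\le A\sqrt{2N_0/s}+\gamma N_0. \tag{4}$$

*Then $\|Z_r\|_2\le Cr^{-1/4}\log(2r)+C\sqrt\gamma\,\log^{3/2}(2N_0)$.*

*Proof.* All null scores lie in the blocks $(x_k,x_k+1]$, where $x_k=x_*+A-k$ and $k\ge1$. Set

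$$s_k=S(x_k-A)/2,\qquad n_k=2N_0s_k,\qquad v_k=n_k+n_k^{3/2}+\gamma n_k^2.$$

By (2), $n_k/n_{k+1}\ge e^{1/(b-a)}$, and the density of $\beta_i$ is at most $Cs_k$ on $(-\infty,x_k+1+A]$. A null whose score is in block $k$ has $u_i>s_k$.

**Step 1: Increments.** Let $I$ be an interval of length $h$ in block $k$. Write $s=s_k$, $\omega_{ij}=\omega_{ij}(s)$, and $\varphi_i=1\{M_i\in I\}$. With sums over nulls, we claim

$$\mathbb E\Bigl(\sum\sigma_i\varphi_i\Bigr)^2\le Chv_k,\qquad \mathbb E\Bigl(\sum\varphi_i\Bigr)^2\le Chv_k+Ch^2n_k^2. \tag{5}$$

Since $g_i$ is independent of $p_i$, each diagonal term is at most $Csh$.

Let $D_j\varphi=(\varphi|_{\sigma_j=1}-\varphi|_{\sigma_j=-1})/2$. The function $\varphi_i$ does not depend on $\sigma_i$. For $i\ne j$, averaging over the two signs therefore gives

$$\mathbb E[\sigma_i\sigma_j\varphi_i\varphi_j]=\mathbb E[D_j\varphi_i\,D_i\varphi_j].$$

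Condition on all p-values except $p_i,p_j$. If the product on the right is nonzero, then $u_i,u_j>s$, and two further constraints hold.

- We have $\beta_j\in I-g_j$ for some value of $p_i$ in $[s,1-s]$. So $\beta_j$ lies in a fixed interval of length $h+\omega_{ji}$.
- Given $\beta_j$, the variable $\beta_i$ lies in the symmetric difference of two translates of $I$ whose offsets differ by at most $\omega_{ij}$. This set has length at most $2\min(h,\omega_{ij})$.

The conditional probability is thus at most

$$Cs^2\min(h,\omega_{ij})(h+\omega_{ji})\le Cs^2h(\omega_{ij}+\omega_{ji}).$$

The same argument with one translate of $I$ bounds the conditional mean of $\varphi_i\varphi_j$ by $Cs^2h(h+\omega_{ji})$. Summing over pairs and using (4) proves (5).

**Step 2: One block.** We use the Rademacher–Menshov dyadic argument. Let $d=\lceil\log_2(2+n_k)\rceil$. An interval $(x_k,t]$ in block $k$ is a union of at most one dyadic interval from each level $0,\dots,d$, together with part of a level-$d$ interval.

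At each level, bound the maximal squared increment by the sum of squared increments. By (5), its expectation is at most $Cv_k$. The remaining part is bounded by the largest unsigned count at level $d$. The second moment of that count is at most $Cv_k+C2^{-d}n_k^2\le Cv_k$. Therefore

$$\Bigl\|\sup_{x_k<t\le x_k+1}|X(t)-X(x_k)|\Bigr\|_2\le C\sqrt{v_k}\,\log(2+n_k).$$

Sum this over blocks $k,k+1,\dots$, whose sizes decay geometrically. For every $n\ge\max(n_k,1)$ we obtain

$$\Bigl\|\sup_{t\le x_k+1}|X(t)|\Bigr\|_2\le Cn^{3/4}\log(2n)+C\sqrt\gamma\,n\log(2N_0). \tag{6}$$

**Step 3: Normalization.** On the union of the blocks with $n_k\le r$, apply (6) with $n=r$ and divide by $r$.

On a block with $n_k>r$, we have $Y(t)\ge\#\{i\in\mathcal H_0:\beta_i\le x_k-A\}$. This is binomial with mean $n_k$, so it is below $n_k/2$ with probability at most $4/n_k$. Also $|X|\le Y$ always. By (6), the block contributes at most

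$$Cn_k^{-1/2}\log^2(2n_k)+C\gamma\log^2(2N_0)+4/n_k$$

to $\mathbb EZ_r^2$. There are at most $C\log(2N_0)$ such blocks, and their sizes are geometrically separated. Summing proves the proposition. ∎

**Proof of Theorem 4.1.** Fix a null $i$. For each other null $j$, let $e_j=+1$ if $g_i$ is nondecreasing in $p_j$, and $e_j=-1$ otherwise. Put

$$\chi_j=e_j\bigl(1\{p_j>1-s\}-1\{p_j<s\}\bigr).$$

Monotonicity gives $\mathbb E[g_i\chi_j\mid p_{-j}]\ge s\,\omega_{ij}(s)$. The $\chi_j$ are independent and centered, with variance $2s$. Hence

$$s\sum_j\mathbb E\omega_{ij}(s)\le\mathbb E\Bigl[g_i\sum_j\chi_j\Bigr]\le A\sqrt{2sN_0}.$$

This is (4) with $\gamma=0$. Apply Proposition A.1 and (3). ∎

## Appendix B. Proofs for the Kernel Learner

Put $y(p)=(f_1(p^\eta)-1)/(f_1(p^\eta)+1)$, a nonincreasing function with values in $(-1,1)$. Up to a term free of $\alpha$, the loss in (1) is $\ell=-\log(1+(1-2\alpha)y)$. On the box,

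$$\partial_\alpha^2\ell\ge y^2,\qquad 0<\partial_y\partial_\alpha\ell=\frac{2}{(1+(1-2\alpha)y)^2}\le\frac1{2\delta^2}. \tag{7}$$

**Proof of Proposition 5.1.** Let $p\le p'$ coordinatewise. Let $F_p,F_{p'}$ be the objectives (1), viewed as functions of the vector of fitted values, and let $\alpha,\alpha'$ be their unique minimizers.

A quadratic form with nonpositive off-diagonal entries is submodular. By (7), $\partial_\alpha\ell$ is nonincreasing in $p$. Together these give

$$F_p(\alpha\wedge\alpha')+F_{p'}(\alpha\vee\alpha')\le F_p(\alpha)+F_{p'}(\alpha').$$

Both new vectors lie in the box. Uniqueness forces $\alpha\wedge\alpha'=\alpha$, proving part 1.

For part 2, each leave-one-out ridge prediction is affine in the responses, with coefficients determined by $K$ and $\lambda$. Clipping preserves monotonicity. ∎

**Proof of Theorem 4.2.**

**Step 1: Two perturbation bounds.** Fix a null $i$. Let $\Delta$ be the difference between the minimizers of (1) at $p'$ and $p$. Write $\Delta_j=\Delta(\mathrm{loc}_j)$ and $d_j=|y(p_j')-y(p_j)|$. Adding the two first-order optimality inequalities and using (7) gives

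$$2\lambda\|\Delta\|_{\mathcal H_K}^2+\sum_{j\ne i}y(p_j)^2\Delta_j^2\le C\sum_{j\ne i}d_j|\Delta_j|.$$

We have $|\Delta_j|\le\|\Delta\|_{\mathcal H_K}$, and the logit is Lipschitz on the box. Either dropping the second term on the left or completing the square yields

$$|g_i(p')-g_i(p)|\le\frac C\lambda\sum_jd_j,\qquad |g_i(p')-g_i(p)|^2\le\frac C\lambda\sum_{j:d_j\ne0}\frac{d_j^2}{y(p_j)^2}. \tag{8}$$

**Step 2: The gradient.** By the first bound, $g_i$ is locally Lipschitz in the null p-values. It is therefore differentiable almost everywhere, with $|\partial_jg_i|\le C|y'(p_j)|/\lambda$.

For $x\in(0,1]$, let $G_x=\{p:y(p)\ne0,\ |y'(p)|\le|y(p)|/x\}$. Apply the second bound in (8) infinitesimally, in the direction with null coordinates $\partial_jg_i\,1\{p_j\in G_x\}$. This gives

$$\sum_{j\in\mathcal H_0}(\partial_jg_i)^2\,1\{p_j\in G_x\}\le\frac{C}{\lambda x^2}.$$

Since $\omega_{ij}(s)\le\int_0^1|\partial_jg_i|\,dp_j$, Cauchy–Schwarz yields

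$$\sum_j\mathbb E\omega_{ij}(s)\le\frac{C\sqrt{N_0}}{x\sqrt\lambda}+\frac{CN_0}\lambda\int_{G_x^c}|y'|.$$

**Step 3: The exceptional set.** Outside $G_x$, either $|y|\le\sqrt x$ or $|y'|>x^{-1/2}$. The first set contributes at most $2\sqrt x$ to the integral, because $y$ is monotone. Moreover,

$$|y'(p)|\le C\bigl(p^{-a}+(b-1)(1-p)^{b-2}\bigr).$$

So $\int|y'|^{1+c_0}\le C$ for some $c_0\in(0,1]$, and the second set contributes at most $Cx^{c_0/2}$.

Taking $x=N_0^{-1/4}$ proves (4) with $\gamma=C(1+\lambda^{-1})N_0^{-c_0/8}$. If $N_0>\sqrt r$, Proposition A.1 gives

$$\|Z_r\|_2\le C(1+\lambda^{-1/2})r^{-c_0/40}.$$

If $N_0\le\sqrt r$, then $Z_r\le r^{-1/2}$ directly. Conclude by (3). ∎

## Appendix C. Proof of FDR Control without a Minimum

Let $\rho=N_0^{4/9}$. By enlarging $C_\eta$, we may assume $\rho\le\eta N_0/B$. Choose $t_0$ with $N_0S(t_0-A)=2\rho$. By (2), every null with $M_i\le t_0$ has $u_i\le\eta$.

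Let $\mathcal G$ be generated by the clipped p-values and the variables $\max(M_i,t_0)$. It determines all signs, all $g_i$, the non-null scores, and all counts at thresholds $t\ge t_0$.

**Step 1: Above $t_0$.** Let $Z'\le Z_\rho$ be the supremum defining $Z_\rho$, restricted to $t\ge t_0$. The event $E=\{Z'\le1/2,\ Y(t_0)\ge\rho\}$ belongs to $\mathcal G$. Markov's and Chebyshev's inequalities give $\mathbb P(E^c)\le2\mathbb EZ_\rho+2/\rho$. On $E$,

$$Q(t):=\frac{V^+(t)}{1+V^-(t)}\le\frac{1+Z'}{1-Z'}\le1+4Z'\qquad(t\ge t_0).$$

At any admissible threshold, $\mathrm{FDP}(t)\le qQ(t)$.

**Step 2: Below $t_0$.** Given $\mathcal G$, the null scores below $t_0$ are independent, with distribution functions $S(t-g_i)/S(t_0-g_i)$. By (2),

$$(\log S)'=\frac1{1-a}+O(S),\qquad \int_{-\infty}^xS\le CS(x)\quad(x\le x_*).$$

Each conditional density is therefore $1+O(\rho/N_0)$ times $(1-a)^{-1}e^{(t-t_0)/(1-a)}$. Since $\mathbb EY(t_0)\le C\rho$, we can replace these scores by independent draws from that common density at a total variation cost of $C\rho^2/N_0$.

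**Step 3: Optional stopping.** After the replacement, the nulls below $t_0$ leave in uniformly random order as $t$ decreases. As in [3], removing one from counts $(v^+,v^-)$ with $v^->0$ gives $Q$ the conditional mean

$$\frac{v^+}{v^++v^-}\cdot\frac{v^+-1}{1+v^-}+\frac{v^-}{v^++v^-}\cdot\frac{v^+}{v^-}=\frac{v^+}{1+v^-}.$$

When $v^-=0$, $Q$ decreases. Thus $Q$ is a backward supermartingale, and the first admissible threshold encountered is a stopping time.

Whether some $t\ge t_0$ is admissible is determined by $\mathcal G$. If so, use Step 1. If not, optional stopping bounds the conditional FDR by $qQ(t_0)$. In both cases it is at most $q(1+4Z')$ on $E$. Hence

$$\mathrm{FDR}\le q+6\,\mathbb EZ_\rho+2/\rho+C\rho^2/N_0.$$

The bounds on $Z_\rho$ from Appendices A and B prove Theorem 4.3. ∎

## Appendix D. Proof of the Failure of Leave-One-Out

**Step 1: A polytope.** Let $n$ be a multiple of $L-1$. Choose labels $c_1,\dots,c_n\in\{1,\dots,L-1\}$, using each equally often, and put

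$$\mathcal C=\Bigl\{x\in\{0,1\}^n:\sum_jc_jx_j\not\equiv0\pmod L\Bigr\}.$$

Form a layered graph on the vertices $(j,\kappa)\in\{0,\dots,n\}\times\mathbb Z_L$. From $(j-1,\kappa)$, draw a 0-arc to $(j,\kappa)$ and a 1-arc to $(j,\kappa+c_j)$. Keep only the arcs on paths from $(0,0)$ to some $(n,\kappa)$ with $\kappa\ne0$. These paths correspond to the points of $\mathcal C$.

Consider real arc vectors $w$ satisfying flow conservation in layers $1,\dots,n-1$. Let $z(w)$ be the flow out of $(0,0)$, and let $x_j(w)$ be the flow on the 1-arcs entering layer $j$. If $w\ge0$, path decomposition shows that every $x_j$ and every arc flow lies in $[0,z]$. If also $z=1$, the vector $x$ ranges over $\operatorname{conv}\mathcal C$.

**Step 2: The kernel.** Use $n$ *input* hypotheses, one hypothesis for $z$, and one for each arc. Then $N\le(2L+1)n+1$. For $\varepsilon\in(0,1]$, let $P_\varepsilon$ be the orthogonal projection onto the subspace

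$$\{(x(w),z(w),\varepsilon w)\}\subset\mathbb R^N,$$

and take $K=P_\varepsilon+\tau I$ with $\tau>0$.

Write $\alpha=1-\delta-(1-2\delta)v$, so that the box is $v\in[0,1]^N$. The penalty is

$$\lambda(1-2\delta)^2\Bigl(\frac{|P_\varepsilon v|^2}{1+\tau}+\frac{|v-P_\varepsilon v|^2}{\tau}\Bigr).$$

Take three successive limits, each of which is a convergence of minimizers on a compact set.

- As $\tau\to0$, the vector $v$ is forced into the subspace. The box becomes $\{w\ge0,\ z\le1\}$, which does not depend on $\varepsilon$.
- As $\varepsilon\to0$, the fitted values at arcs tend to $1-\delta$, and their likelihood terms become constant uniformly in $w$.
- As $\lambda\to0$, the pair $(x,z)$ tends to the minimum-norm minimizer of the remaining likelihood terms.

**Step 3: The limiting fit.** Let $p_*\in(0,1)$ solve $f_1(p_*)=1$, and put $\xi_j=1\{p_j<p_*\}$. Take $\eta<\min(p_*,1-p_*)$ small enough that $f_1(p^\eta)\ge2$ with positive probability.

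The loss of input $j$ is almost surely strictly monotone in $x_j$, with its minimum at $\xi_j$. Its slope is at most $-(1-2\delta)/2$ when $f_1(p_j^\eta)\ge2$. With probability $1-o(1)$, more than $1+2/\delta$ inputs satisfy this condition. The loss of the $z$ hypothesis has slope at most $(1-2\delta)/\delta$.

Leave out input $i$. The assignment $z=1$, $x_{-i}=\xi_{-i}$ is feasible, because $c_i\not\equiv0$ implies that at least one completion belongs to $\mathcal C$. Since $x_j\le z$, the slope bounds show that every minimizer has this form. The feasible values of $x_i$ are then the convex hull of the completions in $\mathcal C$. Minimum norm selects $x_i=0$ whenever it is allowed. Thus the limiting fit is

$$\hat\alpha_i=\begin{cases}\delta,&\sum_{j\ne i}c_j\xi_j\equiv0\pmod L,\\ 1-\delta,&\text{otherwise.}\end{cases}\tag{9}$$

For each $n$, choose $\lambda$, then $\varepsilon$, then $\tau$ so small that, with probability $1-o(1)$, every input and arc logit is within $1/n$ of its limit.

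**Step 4: Rejections.** Let $\kappa=\sum_jc_j\xi_j\bmod L$. The inputs with label 1 contribute an independent binomial variable that is asymptotically uniform modulo $L$. So $\mathbb P(\kappa\ne0)\to1-1/L$. On this event, (9) equals $\delta$ exactly when $c_i=\kappa$ and $\xi_i=1$.

By (2), $S(t+A)/S(t-A)\to B$ as $t\to-\infty$. Since $(2L+1)(L-1)<2L^2\le qB$, we can fix $t$ with

$$S(t+A)/2<\min(p_*,1-p_*),\qquad (2L+1)(L-1)S(t-A)<qS(t+A).$$

An input counted in $\tilde R(t)$ has $p_i>p_*$, so its limiting fit is $1-\delta$. The law of large numbers, applied within each label class and to the arcs, gives

$$R(t)\ge\frac{nS(t+A)}{2(L-1)}-o_P(n),\qquad \tilde R(t)\le\frac{(2L+1)nS(t-A)}2+o_P(n).$$

Hence $t$ is $c'N$-admissible with probability at least $1-1/L-o(1)$. Every rejection is false, which proves Theorem 5.2. ∎

## Appendix E. Proofs of Sharpness

Constants in this appendix may depend on $q$. Both constructions adapt the random formulas of [12].

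Given $n$ nulls, draw a $\mathrm{Poisson}(\mu)$ number of independent uniform $m$-subsets, called *terms*. Say that $i$ is *promoted* if it belongs to a term whose other members all have positive sign. Promotion does not depend on $p_i$ and is preserved when other p-values decrease.

Condition on the signs, and suppose $k$ are positive. The numbers of terms with no negative member and with exactly one are independent Poisson variables. Their respective means are

$$\Lambda=\mu\binom km\Big/\binom nm,\qquad \Lambda\,\frac{m(n-k)}{k-m+1}. \tag{10}$$

If $m+|2k-n|=o(n)$, then

$$\Lambda=\mu2^{-m}\exp\bigl(O(m(m+|2k-n|)/n)\bigr).$$

A probability bound averaged over the terms holds for some fixed family of terms.

**Proof of Theorem 6.1.**

**Step 1: Imbalance.** Take $n=\lfloor4qr/(1-q)\rfloor$, $m=\lfloor\sqrt n\rfloor$ and $\mu=m2^m$. Let $P^\pm$ count the promoted nulls of each sign. With probability bounded below, $|k-n/2|\le\sqrt n$. Then $\Lambda\asymp\sqrt n$ and $\theta:=\Lambda m/k\asymp1$.

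By Poisson thinning, $P^-$ is binomial with parameters $n-k$ and $1-e^{-\Lambda m/(k-m+1)}$. Thus

$$P^-=k(1-e^{-\theta})+O_P(\sqrt n).$$

Given the number $H$ of all-positive terms, $P^+$ has mean $k(1-(1-m/k)^H)\ge k(1-e^{-Hm/k})$. Its variance is at most $k$, since the coverage indicators are negatively correlated. With probability bounded below, $H\ge\Lambda+\sqrt\Lambda$. Consequently, with probability bounded below,

$$P^+-P^-\ge ke^{-\theta}\bigl(1-e^{-m\sqrt\Lambda/k}\bigr)-O_P(\sqrt n)\ge cn^{3/4}.$$

**Step 2: Counts.** Set $\hat\alpha_i=\delta$ for promoted nulls and $1-\delta$ for all other hypotheses. Given the signs and terms, the null $\beta_i$ are independent with distribution function $S$. The Dvoretzky–Kiefer–Wolfowitz inequality gives, uniformly in $t$,

$$X(t)=(P^+-P^-)\bigl(S(t+A)-S(t-A)\bigr)+O_P(\sqrt n).$$

Fix $t_1$ with $S(t_1+A)\le(1-q)/8$. Add $r$ non-nulls with positive signs and scores below $t_1$. Then $t_1$ is $r$-admissible with probability $1-o(1)$.

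**Step 3: The selected threshold.** Let $\hat t$ be the largest admissible score. Appendix A gives $\sup_t|X(t)|=o_P(n)$. Admissibility then implies $Y(\hat t)\le n/2+o_P(n)$, so there is a next null score. Since that score is inadmissible,

$$V^-(\hat t)>qR(\hat t)-2.$$

It follows that $Y(\hat t)=n/2+o_P(n)$. Thus $\hat t$ is within $A+o_P(1)$ of the median of $S$, and $S(\hat t+A)-S(\hat t-A)\ge c$ with probability $1-o(1)$. With probability bounded below,

$$\mathrm{FDP}\ge q+\frac{X(\hat t)-2}{R(\hat t)}\ge q+c'r^{-1/4}.\qquad∎$$

**Proof of Proposition 6.2.**

**Part 1: Upper bound.** We use the sign-flipping method of [4]. Let $\mathcal R(p)$ be the rejection set, and let $p^i$ be $p$ with coordinate $i$ reflected. By symmetry,

$$\mathrm{FDR}=\mathbb E\sum_{i\in\mathcal H_0:\ \sigma_i=-1}\frac{1\{i\in\mathcal R(p^i)\}}{\max(|\mathcal R(p^i)|,1)}.$$

For a negative null $i$, let $k_i$ count the negative nulls with score at most $M_i$, including $i$. Reflecting $p_i$ preserves $M_i$ and can only lower the other scores. So $i\in\mathcal R(p^i)$ implies

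$$N\ge|\mathcal R(p^i)|\ge\max(r,k_i/q).$$

The $l$-th smallest $k_i$ is at least $l$. Hence

$$\mathrm{FDR}\le\sum_{1\le l\le qN}\frac1{\max(r,l/q)}\le\int_0^{qN}\frac{dl}{\max(r,l/q)}=q\log(eN/r).$$

**Part 2: Failure.** Let all $N$ hypotheses be null. For each integer stage $l\in[N^{1/4},N^{1/3}]$, independently draw terms with $m_l=\lceil2l/q\rceil$ and $\mu_l=2^{m_l}/m_l$. Define the tier of $i$ as the first stage that promotes it, or $N$ if none does. Let $g_i$ be a large multiple of this tier, so that with probability $1-o(1)$ the scores are ordered by tier. This learner is order-preserving.

With probability $1-o(1)$, the number of positive signs is within $N^{0.6}$ of $N/2$. The two means in (10) are then $(1+o(1))/m_l$ and $1+o(1)$, uniformly in $l$. By Poisson tail bounds, with probability $1-o(1)$ there are at most $2l-1$ negatives in tiers up to $l$, simultaneously for every stage.

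Since $\sum_l1/m_l\to\infty$, with probability $1-o(1)$ some stage $l$ has an all-positive term. At the end of that tier,

$$R\ge2l/q\ge N^{1/4},\qquad 1+\tilde R\le2l\le qR.$$

The rule therefore rejects with probability tending to one, and all its rejections are false. ∎
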